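# WHEN THE TRUE COPULA IS NOT THE BEST FORECAST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validation of a semiparametric copula model scores the fitted density at the ranks of a new observation. We ask which forecast does best under this score, for smooth positive densities whose logarithms satisfy growth bounds at the edge of the unit cube. Within a correct and regular model the answer is the maximum pseudo likelihood estimator. Averaged over a smooth prior it is asymptotically optimal, and any estimator that differs from it on the root-$n$ scale does worse, efficient or not. It can even beat the true parameter. Under a conditional moment bound we find the largest limiting gain over the true copula available to rank estimators in finite-dimensional models. This gain is positive except under independence. For a class of tail dependent models that includes the Clayton, Gumbel and Student families, a rank-based copula outside the model beats the true one by order $(\log n)/n$. With randomised ranks, no rank-based forecast sustains a larger order.

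*Key words and phrases.* Copulae, cross-validation, MPLE, prediction, ranks, semiparametric efficiency, tail dependence, xv-CIC.

## 1. Introduction and summary

A fitted model can be judged by its distance from the truth or by how well it predicts. In parametric likelihood theory these criteria agree: the true density is the best forecast, efficient estimators are best to first order, and a redundant parameter is a cost. Grønneberg & Hjort (2014) found that for copula models with unspecified margins the two criteria lead to different selection formulae, the CIC and the xv-CIC. We study the quantity that the second formula is meant to estimate, and ask what maximises it. All three parametric rules turn out to fail.

Let $X_1,X_2,\ldots$ be independent and identically distributed in $\mathbb R^d$, $d\ge2$, with continuous margins $F^\circ_\perp=(F_1^\circ,\ldots,F_d^\circ)$ and copula $C^\circ$. Put $U_i=F^\circ_\perp(X_i)$, and let $F_{n,\perp}$ have components $F_{n,j}(x)=(n+1)^{-1}\sum_{i\le n}I\{X_{i,j}\le x\}$. Given copula densities $c(u,\theta)$, $\theta\in\Theta\subset\mathbb R^p$, the maximum pseudo likelihood estimator (MPLE) $\hat\theta_n$ of Genest et al. (1995) maximises $\sum_i\log c(F_{n,\perp}(X_i),\theta)$. It estimates the least false parameter $\theta^\circ$.

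The pseudo observation of the next data point is
$$\tilde U_n=F_{n,\perp}(X_{n+1})+V/(n+1),\tag{1}$$
where $V$ is uniform on $(0,1)^d$ and independent of the data. The *gain* of a density $q_n$ computed from $X_1,\ldots,X_n$ is
$$G_n(q_n)=n\,\mathbb E\log\frac{q_n(\tilde U_n)}{c(\tilde U_n,\theta^\circ)}.$$
For an estimator $T_n$ we write $G_n(T_n)$ for $G_n(c(\cdot,T_n))$.

Grønneberg & Hjort (2014, Remark 1) avoid the boundary without randomising, by using $\max\{F_{n,j},1/(n+1)\}$. With that convention $G_n(\hat\theta_n)/n$ is the mean of their leave-one-out score for $n+1$ observations, minus the mean of the same score with $\theta^\circ$ known. Everything below except Theorem 4(b) holds for both conventions.

Section 2 stays within a model. Let $\mathcal I$ be the Fisher information of a correct model, and let $\mathcal W$ be the extra score variance caused by ranking. Then
$$G_n(\hat\theta_n)\to\tfrac12\{\operatorname{Tr}(\mathcal I^{-1}\mathcal W)-p\}.\tag{2}$$
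The matrix $\mathcal W$, a cost in the CIC, is thus a benefit in prediction. Theorem 2 shows that no estimator improves on (2) when averaged over a smooth prior, even if it may use the true margins.

Section 3 allows larger models. A redundant parameter can improve prediction, and Theorem 3 gives the largest gain obtainable from ranks in finite-dimensional models. Section 4 shows that under tail dependence, with a positive tail density and bounded logit derivatives, the gain can grow like $\log n$. Section 5 concludes, and the appendix holds the more technical proofs.

Earlier work has mostly judged the MPLE by its variance. It is rarely efficient (Genest & Werker, 2002), and efficient replacements were constructed by Chen et al. (2006) and, for Gaussian copulas, by Segers et al. (2014). Later work on the information criteria includes the simulations of Jordanger & Tjøstheim (2014) and the treatment of parametric margins by Ko & Hjort (2019).

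The limit (2) can be deduced formally from the expansions of Grønneberg & Hjort (2014), although it is not stated there. Fissler & Hoga (2024) prove that copulas are not elicitable, and observe that the true copula need not score best when the margins are wrong. We determine what does score best, and by how much, when the margins are empirical.

Estimating a known nuisance quantity can lower the variance of an estimator (Henmi & Eguchi, 2004; Genest & Segers, 2010). The effect here is different, since it comes from the part of the variance that ranking *adds*. Leaving a correct parametric model can also improve prediction, but at order $n^{-2}$ (Komaki, 1996). Our improvements have order $n^{-1}$ or $n^{-1}\log n$.

We write $\bar f=n^{-1}\sum_{i\le n}f(U_i)$ and $|x|_J^2=x^\top Jx$. The inner product and norm of $L^2(C^\circ)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, while $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The letter $K$ denotes constants, and $O^*(a_n)$ means at most $a_n$ times a constant times a fixed power of $\log n$. Estimators take values in $\Theta$.

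## 2. Prediction within a model

### 2.1. Conditions and expansions

Put $\sigma(s)=s(1-s)$, $D_j=\sigma(u_j)\partial/\partial u_j$ and $L(u)=-\sum_j\log\sigma(u_j)$. For $f\in C^2((0,1)^d)$ let
$$\|f\|_{(m)}=\max_{|\alpha|\le2}\sup_u|D^\alpha f(u)|/L(u)^m.$$
We use the three averages
$$Af=\int f\,dC^\circ,\qquad A_nf=\frac1n\sum_{i=1}^nf(F_{n,\perp}(X_i)),\qquad M_nf=\mathbb E[f(\tilde U_n)\mid X_1,\ldots,X_n].$$
For $f=\log c(\cdot,\theta)$ they are written $A(\theta)$, $A_n(\theta)$ and $M_n(\theta)$. Thus $G_n(T_n)=n\mathbb E[M_n(T_n)-M_n(\theta^\circ)]$.

**Condition 1.** *The set $\Theta$ is compact and convex, and $c(u,\theta)>0$. For some $m$, the derivatives $D^\alpha\partial_\theta^\beta\log c$ with $|\alpha|\le2$ and $|\beta|\le3$ are continuous and bounded in absolute value by $KL^m$.*

**Condition 2.** *The function $A(\theta)$ has a unique maximiser $\theta^\circ$, which is interior, and $J=-A''(\theta^\circ)$ is positive definite.*

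**Condition 3.** *The true copula has a positive density $c^\circ$ with $\|\log c^\circ\|_{(m)}<\infty$ for some $m$. For $\xi\sim C^\circ$, each $\mathbb E[\{D_j\log c^\circ(\xi)\}^2\mid \xi_j]$ is bounded.*

Appendix A.4 checks Conditions 1 and 3 for the common families. We call a model *regular* if it satisfies Condition 1, is identifiable and has nonsingular Fisher information. Condition 2 then holds whenever the truth is an interior point of the model.

Define $z_f(w)=\sum_jz_{f,j}(w_j)$, where
$$z_{f,j}(s)=\int\partial_jf(u)\,(I\{s\le u_j\}-u_j)\,dC^\circ(u).$$
Let $\phi=\partial_\theta\log c(\cdot,\theta^\circ)$, $z=z_\phi$, $\mathcal I=\operatorname{Var}\phi$ and $\mathcal W=\operatorname{Var}z$.

The moments of $L$ are bounded uniformly over all copulas, so $\int a(u_j)c(u,\theta)\,du$ may be differentiated under the integral for bounded $a$. In a correct model this gives $J=\mathcal I$ and $\mathbb E[\phi(\xi)\mid\xi_j]=0$, and hence $\mathbb E\phi z^\top=0$, as in Genest et al. (1995).

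The next two lemmas are proved in Appendix A.1.

**Lemma 1.** *Uniformly over all copulas and all $f$ with $\|f\|_{(m)}\le1$, we have $|A_nf|\le K$, $|M_nf|=O^*(1)$ and $|z_f|\le KL^{m+1}$. Moreover*
$$A_nf=\bar f+\bar z_f+r_n,\qquad M_nf=Af+\bar z_f+r_n',\qquad\|r_n\|_2+\|r_n'\|_2=O^*(n^{-3/4}).$$

Let $\mathcal G_n(\varepsilon)$ be the event that, throughout $\Theta$, the functions $A_n$ and $M_n$ and their first two derivatives are within $\varepsilon$ of those of $A$, and their third derivatives are bounded by a fixed large constant.

**Lemma 2.** *Under Conditions 1 and 2, $P(\mathcal G_n(\varepsilon)^c)=O^*(n^{-3/2})$ for each $\varepsilon>0$, and*
$$\hat\theta_n-\theta^\circ=J^{-1}(\bar\phi+\bar z)+r_n,\qquad M_n'(\hat\theta_n)=-\bar\phi+r_n',$$
*with $\|r_n\|_2+\|r_n'\|_2=O^*(n^{-3/4})$. In a correct regular model these bounds are uniform for $\theta^\circ$ in compact subsets of the interior of $\Theta$.*

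### 2.2. The gain of an estimator

The same term $\bar z_f$ occurs in $A_nf$ and $M_nf$, because the empirical margins distort past and future observations alike. The best parameter for prediction is therefore close to the random point $\theta^\circ+J^{-1}\bar z$.

**Theorem 1.** *Assume Conditions 1 and 2; the model need not be correct. If $n|T_n-\theta^\circ|^2$ is uniformly integrable, then*
$$G_n(T_n)=\tfrac12\operatorname{Tr}(J^{-1}\mathcal W)-\tfrac n2\,\mathbb E|T_n-\theta^\circ-J^{-1}\bar z|_J^2+o(1).$$
*In particular, $G_n(\hat\theta_n)\to\frac12\operatorname{Tr}\{J^{-1}(\mathcal W-\mathcal I)\}$.*

*Proof.* Put $\delta=T_n-\theta^\circ$. On $\mathcal G_n(1)$,
$$M_n(T_n)-M_n(\theta^\circ)=\delta^\top M_n\phi-\tfrac12|\delta|_J^2+O\big(|\delta|^2\{|M_n''(\theta^\circ)+J|+|\delta|\}\big).$$
The quantity in braces is bounded on this event and tends to zero in probability. The remainder therefore has mean $o(1/n)$. Off the event, the left side and the two main terms are $O^*(1)$, and contribute $O^*(n^{-3/2})$ to the mean.

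Since $A\phi=0$, Lemma 1 lets us replace $M_n\phi$ by $\bar z$. Completing the square proves the first claim. For the MPLE, Lemma 2 gives $\delta-J^{-1}\bar z=J^{-1}\bar\phi+r_n$. □

### 2.3. Optimality of the MPLE

A subscript $\theta$ will indicate that the true density is $c(\cdot,\theta)$.

**Theorem 2.** *Let the model be regular. Let $\pi$ be a $C^1$ probability density with compact support in the interior of $\Theta$ and $\int|\nabla\pi|^2/\pi<\infty$. There are $\kappa>0$ and $\varepsilon_n=O^*(n^{-1/2})$ such that every estimator $T_n=T_n(U_1,\ldots,U_n)$ satisfies*
$$\int\{G_{n,\theta}(\hat\theta_n)-G_{n,\theta}(T_n)\}\,\pi(\theta)\,d\theta\ \ge\ \kappa\int n\,\mathbb E_\theta|T_n-\hat\theta_n|^2\,\pi(\theta)\,d\theta-\varepsilon_n.$$

*Proof.* For small $\varepsilon$ and $\kappa$, on $\mathcal G_n(\varepsilon)$,
$$M_n(t)\le M_n(\hat\theta_n)+M_n'(\hat\theta_n)^\top(t-\hat\theta_n)-2\kappa|t-\hat\theta_n|^2\qquad\text{for all }t\in\Theta.\tag{3}$$
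To see this, take a ball about the true parameter on which $A''\le-J/2$. For small $\varepsilon$ it contains $\hat\theta_n$, and $M_n''\le-J/4$ on it. This gives (3) inside the ball. Outside it, $M_n(t)-M_n(\hat\theta_n)$ is below a fixed negative number, while $|M_n'(\hat\theta_n)|\le2\varepsilon$ because $A_n'(\hat\theta_n)=0$. By compactness the constants are uniform on the support of $\pi$. Off the event, (3) holds with an added $O^*(1)$.

Now draw $\theta$ from $\pi$, and put $Y=T_n-\hat\theta_n$ and $\Delta^2=n\mathbb E|Y|^2$. By (3) and Lemma 2, the left side in the theorem is at least
$$\mathbb E\Big[Y^\top\sum_{i=1}^n\partial_\theta\log c(U_i,\theta)\Big]-O^*(n^{-1/4})\Delta+2\kappa\Delta^2-O^*(n^{-1/2}).$$
The statistic $Y$ is bounded and does not involve $\theta$. We integrate by parts in $\theta$, as in the van Trees inequality (Gill & Levit, 1995). The first term becomes $-\mathbb E[Y^\top\nabla\log\pi(\theta)]$, which is at least $-Kn^{-1/2}\Delta$. Finally, $O^*(n^{-1/4})\Delta\le\kappa\Delta^2+O^*(n^{-1/2})$. □

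For asymptotically linear estimators the loss can be found exactly, at each parameter value.

**Corollary 1.** *In a correct model satisfying Conditions 1 and 2, suppose $\|T_n-\theta^\circ-\bar\psi\|_2=o(n^{-1/2})$, where $\psi$ is centred and square integrable with $\mathbb E\psi\phi^\top=I_p$. Then*
$$G_n(\hat\theta_n)-G_n(T_n)\to\tfrac12\mathbb E|\psi-\psi_0|^2_{\mathcal I},\qquad\psi_0=\mathcal I^{-1}(\phi+z).$$
*If Condition 3 holds and $\psi$ is the efficient influence function, this limit equals $\frac12\operatorname{Tr}\{\mathcal I(\operatorname{Var}\psi_0-\operatorname{Var}\psi)\}$.*

*Proof.* Write $\psi-\mathcal I^{-1}z=(\psi-\psi_0)+\mathcal I^{-1}\phi$. The two terms are uncorrelated, so Theorem 1 gives the first claim. By Lemma 3(b) below, $\psi_0$ is orthogonal to the scores for the margins. Hence $\psi_0-\psi$ is orthogonal to the whole tangent space when $\psi$ is efficient, and in particular to $\psi$. □

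The last trace is also the limit of $n\mathbb E[A(T_n)-A(\hat\theta_n)]$. So an efficient estimator loses in prediction exactly what it saves in Kullback–Leibler distance to the true copula.

## 3. Redundant parameters

### 3.1. The distortion operator

Assume Condition 3. Let $\mathcal B$ be the Hilbert space of $d$-tuples $b$ of centred functions in $L^2(0,1)$. With $B_j(s)=\int_0^sb_j$, put
$$Qb=\sum_jb_j(u_j),\qquad Sb=\sum_j\{b_j(u_j)+B_j(u_j)\,\partial_j\log c^\circ(u)\}.$$
The map $S$ is the usual score operator for the margins (Bickel et al., 1993, Section 4.7; Segers et al., 2014).

Let $H$ consist of the $f\in L^2(C^\circ)$ with $\mathbb E[f(\xi)\mid\xi_j]=0$ for all $j$. Scores of correct copula models lie in $H$. Let $H_0\subset H$ consist of the functions $g/c^\circ$, where $g\in C_c^\infty((0,1)^d)$ has vanishing univariate margins.

**Lemma 3.** *Assume Condition 3.*

(a) *The operator $S$ is bounded, $S^*Q=I$, and $z_f=-QS^*f$ whenever $\|f\|_{(m)}<\infty$. We use this formula to define $z_f$ for all $f\in L^2(C^\circ)$.*

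(b) *A centred $y$ satisfies $S^*y=0$ if and only if $y=\psi+z_\psi$ for some $\psi\in H$.*

(c) *The space $H_0$ is dense in $H$.*

(d) *The bounded operator $\Omega$ on $H$ defined by $\langle f,\Omega h\rangle=\langle z_f,z_h\rangle$ vanishes if and only if $c^\circ\equiv1$.*

The lemma is largely standard tangent space geometry. A proof is given in Appendix A.2.

### 3.2. The largest gain

A *model through $c^\circ$* is a finite-dimensional model satisfying Conditions 1 and 2 with $c(\cdot,\theta^\circ)=c^\circ$. We include the model $\{c^\circ\}$, whose gain is zero.

If $e_1,\ldots,e_p$ is an orthonormal basis for the scores, (2) reads
$$\lim G_n(\hat\theta_n)=\tfrac12\sum_a(\langle e_a,\Omega e_a\rangle-1).\tag{4}$$
By contrast, $n\mathbb E[A(\hat\theta_n)-A(\theta^\circ)]\to-\frac12\sum_a(\langle e_a,\Omega e_a\rangle+1)$. An added direction always hurts the target of the CIC, but it may help the target of cross-validation.

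**Theorem 3.** *Assume Condition 3.*

(a) *There are nested models through $c^\circ$ in which the MPLE of the larger has strictly greater limiting gain if and only if the operator norm of $\Omega$ exceeds one.*

(b) *Over all models through $c^\circ$ and all sequences of rank-based estimators,*
$$\sup\,\limsup_{n\to\infty}G_n(T_n)=\tfrac12\operatorname{Tr}\{\Omega^2(I+\Omega)^{-1}\}.\tag{5}$$
*The value may be infinite. It is zero only for the independence copula.*

*Proof.* For orthonormal $e_1,\ldots,e_p\in H_0$, the densities $c^\circ(1+\theta^\top e)$, with $\theta$ in a small ball about zero, form a model through $c^\circ$. Part (a) now follows from (4) and Lemma 3(c).

*Lower bound in (b).* In the same model $\mathcal I=I$, and $\mathcal W$ is the compression of $\Omega$ to the span of the $e_a$. Take $T_n=\Lambda\hat\theta_n$ with $\Lambda=\mathcal W(I+\mathcal W)^{-1}$. By Theorem 1, its gain tends to
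$$\operatorname{Tr}(\Lambda\mathcal W)-\tfrac12\operatorname{Tr}\{\Lambda^2(I+\mathcal W)\}=\tfrac12\operatorname{Tr}\{\mathcal W^2(I+\mathcal W)^{-1}\}.$$
Let the spans increase to a dense subspace of $H$. The compressions converge strongly to $\Omega$, and strong convergence is preserved by $x\mapsto x^2/(1+x)$. Fatou's lemma gives the lower bound.

*Upper bound in (b).* Fix a model and parametrise it so that $\theta^\circ=0$ and $\mathcal I=I$. Let $0<\varepsilon<1/2$. For suitable $\eta$ and $\varepsilon'$, on $\mathcal G_n(\varepsilon')$,
$$M_n(t)-M_n(0)\le\{t^\top M_n\phi-\tfrac{1-\varepsilon}2|t|^2\}\,I\{|t|\le\eta\}.$$
Put $Y=\sqrt n\,T_nI\{|T_n|\le\eta\}$, a bounded rank statistic. Lemmas 1 and 2 give
$$G_n(T_n)\le\mathbb E[Y^\top\sqrt n\,\bar z]-\tfrac{1-2\varepsilon}2\,\mathbb E|Y|^2+o(1).\tag{6}$$

Consider the Hájek projections $y_a(u)=n^{-1/2}\sum_i\mathbb E[Y_a-\mathbb EY_a\mid U_i=u]$. They satisfy $\mathbb EY_a^2\ge\|y_a\|^2$, and $\mathbb E[Y_a\sqrt n\,\bar f]=\langle y_a,f\rangle$ for centred $f$.

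We claim that $S^*y_a=0$. Take $B_j\in C_c^\infty(0,1)$ and let $\Phi_s$ be the flow of the vector field $(B_j(u_j))_j$. The density $c_s$ of $\Phi_{-s}(\xi)$ satisfies $\partial_sc_s=c_s\cdot(Sb)\circ\Phi_s$. The flow preserves ranks, so $\int Y_a\prod_ic_s(u_i)$ does not depend on $s$. Integrating its derivative over $0\le s\le1$ and changing variables gives $\mathbb E[Y_a\sum_iSb(U_i)]=0$. Such $b$ are dense in $\mathcal B$, which proves the claim.

By Lemma 3(b), $y_a=\psi+z_\psi$ with $\psi\in H$. Since $H$ is orthogonal to additive functions, the $a$th coordinate contributes to (6) at most
$$\langle\psi,\Omega\phi_a\rangle-\tfrac{1-2\varepsilon}2\langle\psi,(I+\Omega)\psi\rangle\le\frac{\langle\phi_a,\Omega^2(I+\Omega)^{-1}\phi_a\rangle}{2(1-2\varepsilon)}.$$
Sum over the orthonormal $\phi_a$ and let $\varepsilon\to0$. The final assertion is Lemma 3(d). □

If $\nabla\log c^\circ$ is bounded, as for the Frank copula, then $S^*$ acts on $H$ through a bounded integral kernel. In that case $\Omega$ has finite trace and (5) is finite.

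### 3.3. Two examples

**Example 1.** Take a Gaussian copula with correlation matrix $R(\theta)$ and scalar $\theta$, and let $x_j$ be the normal scores. The score is $\frac12x^\top R^{-1}\dot RR^{-1}x$ minus its mean. Its $x_j$-derivative has conditional mean $a_jx_j$ given $x_j$, where $a_j=(R^{-1}\dot R)_{jj}$. Hence $z=-\frac12\sum_ja_j(x_j^2-1)$, and
$$\mathcal I=\tfrac12\operatorname{Tr}\{(R^{-1}\dot R)^2\},\qquad\mathcal W=\tfrac12\sum_{j,k}a_ja_kR_{jk}^2;$$
compare Hoff et al. (2014).

For a common correlation $\rho$, put $v=(1-\rho)\{1+(d-1)\rho\}$. Then $a_j=-(d-1)\rho/v$ and $\mathcal I=d(d-1)\{1+(d-1)\rho^2\}/(2v^2)$. So $\mathcal W/\mathcal I=(d-1)\rho^2$ and
$$G_n(\hat\rho_n)\to\tfrac12\{(d-1)\rho^2-1\}.$$
In dimension ten, the estimate predicts better than the true value as soon as $\rho>1/3$.

Now take two independent blocks of this kind with the same $\rho$. By (4), fitting a separate correlation to each block changes the limiting gain by the same amount. When $(d-1)\rho^2>1$, imposing the true equality constraint is harmful.

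**Example 2.** The effect also occurs in two dimensions. For the Clayton copula, let $\theta a$ be the minimum of $-\theta\log u_1$ and $-\theta\log u_2$, and let $h$ be their absolute difference. Put $\Xi=1+e^h-e^{-\theta a}$. For $\theta\ge1$, the density of $(a,h)$ is
$$2(1+1/\theta)\,e^{h-a}\,\Xi^{-2-1/\theta}\le4e^{-a-h}.$$
With $b_j=1+\log u_j$, differentiation gives
$$\theta\phi=\frac\theta{1+\theta}+h+\frac{\log\Xi}\theta-\Big(2+\frac1\theta\Big)\frac{he^h+\theta ae^{-\theta a}}\Xi,$$
$$\eta:=Sb-\theta\phi=1+\frac1{1+\theta}-a-\frac{\log\Xi}\theta.$$

Both functions are bounded by $K(1+a+h)$. As $\theta\to\infty$ they tend to $1-h\tanh(h/2)$ and $1-a$, while $a$ and $h$ become independent exponential and half-logistic variables. By dominated convergence, $\|\eta\|\to1$ and $\langle\theta\phi,\eta\rangle\to0$. Also $\|\theta\phi\|^2\to(\pi^2+3)/9$, the information for the logistic scale parameter.

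Lemma 3(b) and $z\perp\phi$ give $\langle z,\eta\rangle=-\langle\phi,\eta+\theta\phi\rangle$. The Cauchy–Schwarz inequality then yields
$$\liminf_{\theta\to\infty}\mathcal W/\mathcal I\ge(\pi^2+3)/9>1.$$
Thus the MPLE has positive limiting gain for all sufficiently large $\theta$.

## 4. Tail dependent models

A tail dependent copula looks alike at all small scales near a corner, and each scale offers its own gain. We express this through the tail density of Li & Wu (2013). Other corners are handled by reflecting coordinates.

**Condition 4.** *For each $\theta$, $t^{d-1}c(tu,\theta)\to\lambda(u,\theta)$ as $t\downarrow0$, locally uniformly in $u\in(0,\infty)^d$, where $\lambda$ is positive and jointly continuous. The derivatives $D^\alpha\log c$ with $1\le|\alpha|\le2$ are bounded uniformly in $(u,\theta)$.*

**Theorem 4.** *Let the model be regular and satisfy Condition 4. There are positive finite constants $\kappa_1,\kappa_2$ with the following properties.*

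(a) *There is a single sequence $\hat c_n$ of rank-based copula densities such that, for every interior $\theta$,*
$$\liminf_{n\to\infty}G_{n,\theta}(\hat c_n)/\log n\ge\kappa_1.$$

(b) *With the randomised ranks (1), every sequence $q_n$ of rank-based probability densities on the cube satisfies, for every $\theta$,*
$$\liminf_{n\to\infty}G_{n,\theta}(q_n)/\log n\le\kappa_2.$$

*Proof.* See Appendix A.3. □

The forecast in (a) adds to $c(\cdot,\hat\theta_n)$ about $\log n$ bumps with vanishing margins, placed at geometrically decreasing distances from the corner. Every bump has true coefficient zero. Since $G_n(\hat\theta_n)$ stays bounded, $\hat c_n$ beats both the true copula and the MPLE by order $(\log n)/n$.

## 5. Conclusion

### 5.1. Concluding remarks

To first order, the error of the MPLE has two parts. The part $J^{-1}\bar\phi$ is ordinary sampling noise. The part $J^{-1}\bar z$ is an error if the aim is $\theta^\circ$, but it is exactly the adjustment needed if the copula will be combined with the empirical margins. Larger models help by adjusting in more directions.

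Our results have three limitations. The margins are always the empirical ones, so we do not compare with methods that re-estimate them jointly with the copula. The bound (5) covers fixed finite-dimensional models. Theorem 4 identifies an order but no sharp constant, and part (b) does not exclude larger gains along subsequences.

### 5.2. Recommendations for practitioners

If the copula parameter is the object of study, an efficient estimator is the natural choice. If a correct model is to be used with empirical margins and judged by the logarithmic score, Theorem 2 supports keeping the MPLE in large samples.

A better cross-validation score for a larger model should not by itself be read as evidence against a smaller one. In Example 1 the smaller model is true, and the larger has the better expected score.

## Appendix A. Technical proofs

We may assume throughout that $X_i=U_i$.

### A.1. Proofs of the expansions

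*Proof of Lemma 1.* Uniform margins give $L$ an exponential tail. Hence
$$\int_EL^m\,dC^\circ\le K\eta\log^m(1/\eta)\qquad\text{whenever }C^\circ(E)\le\eta\le\tfrac12.\tag{7}$$
Each coordinate of the pseudo observations runs through the values $r/(n+1)$, which gives $|A_nf|\le K$. Also $L(\tilde U_n)\le K\log n+L(V)$, which gives the bound on $M_nf$.

If $\sigma(u_j)<\sigma(s)$, then $|I\{s\le u_j\}-u_j|\le2\sigma(u_j)$, so this region contributes at most $K$ to $z_{f,j}(s)$. On the rest, apply (7) to the dyadic shells $\sigma(u_j)\asymp2^{-k}$. This gives $|z_f|\le KL^{m+1}$. By Fubini's theorem $z_f$ is centred.

Put $\tau=n^{-3/4}$ and $E=\{u:\min_j\sigma(u_j)\ge\tau\}$. Let $\mathcal E_n$ be the event that
$$|F_{n,j}(s)-s|\le\log n\,\sqrt{\sigma(s)/n}\qquad\text{for all $j$ and all $s$ with }\sigma(s)\ge\tau.$$
Bernstein's inequality on a grid of mesh $1/n$ shows that $P(\mathcal E_n^c)$ decays faster than any power of $n$. The remainders have fourth moments $O^*(1)$, so we may work on $\mathcal E_n$. Define
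$$h(u,w)=I_E(u)\sum_j\partial_jf(u)(I\{w_j\le u_j\}-u_j),\qquad e(u)=I_E(u)\sum_j\frac1{n\sigma(u_j)}+I_{E^c}(u)L(u)^m.$$

Let $v$ be the pseudo observation of $u$, in sample or out of sample. For $u\in E$ and large $n$ we have $|v_j-u_j|\le\sigma(u_j)/2$, and Taylor's formula gives
$$f(v)=f(u)+\frac1n\sum_kh(u,U_k)+O^*(e(u)).\tag{8}$$
For $u\notin E$, (8) holds after averaging over $V$, since $f(v)$ then has mean $O^*(1)$.

Both $Ae$ and $Ae^2$ are $O^*(\tau)$, so $\|\bar e\|_2=O^*(\tau)$. Let $z^\tau(w)=\int h(u,w)\,dC^\circ(u)$. Minkowski's inequality and (7) give
$$\|z_f-z^\tau\|\le\sum_j\int_{E^c}L^m\sigma(u_j)^{-1/2}\,dC^\circ=O^*(\tau^{1/2}).$$
Thus $\|\bar z_f-\bar z^\tau\|_2=O^*(n^{-7/8})$. Integrating (8) against $C^\circ$ proves the expansion of $M_nf$.

For $A_nf$, average (8) over $u=U_i$. The diagonal of the resulting double sum is $O^*(\bar e)$. We have $\mathbb Eh(u,U_1)=0$ and $\mathbb Eh(U_1,U_2)^2=O^*(1)$. By Hoeffding's decomposition, the off-diagonal part equals $\bar z^\tau$ up to $O^*(1/n)$ in $L^2$. □

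*Proof of Lemma 2.* By Lemma 1 and a fourth moment bound for the linear terms,
$$P(|A_nf-Af|+|M_nf-Af|>\varepsilon)\le K\varepsilon^{-4}n^{-2}+\varepsilon^{-2}O^*(n^{-3/2}).\tag{9}$$
Taking $f=L^m$ bounds the third derivatives. Applying (9) on a finite net in $\Theta$ then gives the bound for $\mathcal G_n(\varepsilon)$.

On this event, for small $\varepsilon$, the MPLE solves $A_n'(\hat\theta_n)=0$ and $|\hat\theta_n-\theta^\circ|\le K|A_n\phi|$. Put
$$Y=|A_n\phi|+|A_n''(\theta^\circ)+J|+|M_n''(\theta^\circ)+J|.$$
Taylor's formula gives
$$\hat\theta_n-\theta^\circ=J^{-1}A_n\phi+O(Y^2),\qquad M_n'(\hat\theta_n)=M_n\phi-A_n\phi+O(Y^2).$$

By Lemma 1, $Y\le Y_1+Y_2$ with $\|Y_1\|_4=O(n^{-1/2})$ and $\|Y_2\|_2=O^*(n^{-3/4})$. Since $Y$ is bounded on the event, $Y^2\le K(Y_1^2+Y_2)$ there. Off the event both errors are $O^*(1)$, and contribute $O^*(n^{-3/4})$ in $L^2$. Lemma 1 now gives the two expansions.

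The constants depend on the truth only through $J^{-1}$ and the separation of the maximum of $A$. In a regular model both are controlled uniformly on compact interior sets. □

The same bounds show that $P(|\hat\theta_n-\theta^\circ|>n^{-1/8})=O^*(n^{-5/4})$.

### A.2. Proof of Lemma 3

(a) Boundedness follows from Condition 3 and Hardy's inequality $\int B_j^2/\sigma^2\le K\int b_j^2$. For $B_j\in C_c^\infty(0,1)$ we have $c^\circ Sb=\sum_j\partial_j(B_jc^\circ)$. Integration by parts gives
$$\langle Sb,f\rangle=-\sum_j\int B_j\,\partial_jf\,dC^\circ=-\sum_j\int_0^1b_jz_{f,j}.$$
Hence $S^*f=-(z_{f,j})_j$. For $f=Qa$ with $a$ smooth, $z_{f,j}=-a_j$. So $S^*Q=I$ by density.

(b) By (a), $Q$ has closed range. Every centred $y$ is therefore $\psi+Qa$ with $\psi\in H$. Then $S^*y=S^*\psi+a$, which vanishes exactly when $Qa=z_\psi$.

(c) Let $\chi\in H$ be orthogonal to $H_0$. Testing against $g=\partial_i\partial_j\gamma$, with $i\ne j$ and $\gamma\in C_c^\infty$, shows that the mixed distributional derivatives of $\chi$ vanish. So $\chi=\sum_ja_j(u_j)$ with locally square integrable $a_j$.

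Take $B_j\in C_c^\infty(0,1)$ and integrate $\chi\,\partial_j(B_jc^\circ)$ first in $u_j$. The terms $a_k$ with $k\ne j$ drop out, and (a) gives $\langle Sb,\chi\rangle=\sum_j\int a_jb_j$. As $S$ is bounded, every $a_j$ is in $L^2$. Thus $\chi\in H\cap Q\mathcal B=\{0\}$.

(d) If $\Omega=0$, then $S^*$ vanishes on $H$, so every $Sb$ is additive. Hence $\partial_i\partial_j\{B(u_i)\partial_i\log c^\circ\}=0$ for all $i\ne j$ and $B\in C_c^\infty$. Taking $B$ locally equal to $1$ and to $u_i$ gives $\partial_i\partial_j\log c^\circ=0$. So $c^\circ$ is a product, and therefore equals one. Conversely, $c^\circ\equiv1$ gives $S=Q$ and $\Omega=0$. □

### A.3. Proof of Theorem 4

*Choice of bumps.* For each $\theta$ there are $i\ne j$, $\gamma\in C_c^\infty((0,\infty)^d)$ and $B\in C_c^\infty(0,\infty)$ such that, with $g=\partial_i\partial_j\gamma$,
$$\int\log\lambda(u,\theta)\,\partial_i\{B(u_i)g(u)\}\,du\ne0.\tag{10}$$
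Otherwise $\lambda$ would be a product, as in the proof of Lemma 3(d). Being homogeneous, it would be a product of powers, and so have infinite integral over $\{u_1\le1\}$. But uniform margins and Fatou's lemma bound that integral by one.

By compactness there are finitely many choices, say $N$, such that at each $\theta$ one of the integrals (10) exceeds a fixed positive number in absolute value. Let $t_k=\varrho^k$. Running through the $N$ choices cyclically, put
$$g_k(u)=t_k^{1/2-d}g(u/t_k),\qquad B_k(s)=t_k^{1/2}B(s/t_k).$$
Take $\varrho$ so small that the $g_k$ have disjoint supports. Their univariate margins vanish.

Fix an interior true parameter $\theta$, and let $\phi_k=g_k/c(\cdot,\theta)$ and $z_k=z_{\phi_k}$. The constants $K_0,K_1,K_2,w$ below do not depend on $\theta$. By Condition 4, for large $k$,
$$|\phi_k|\le K_0t_k^{-1/2}I\{u_1\le K_0t_k\},\qquad\|\phi_k\|_{(0)}=O(t_k^{-1/2}).$$
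Condition 4 also bounds $S$ uniformly, so $\|\phi_k\|^2+\|z_k\|^2\le K_1$.

Let $b_k\in\mathcal B$ have $B_k'$ as its only nonzero component, in position $i$. Its norm is bounded. By Lemma 3(b),
$$\langle z_k,Sb_k\rangle=-\langle\phi_k,Sb_k\rangle=\int\log\{t_k^{d-1}c(t_ku,\theta)\}\,\partial_i(Bg)\,du.$$
Along each residue class modulo $N$ this converges to the corresponding integral (10). Hence $\|z_k\|^2\ge w>0$ for all large $k$ in at least one class.

*Proof of (a).* Let $\hat\phi_k=g_k/c(\cdot,\hat\theta_n)$. For a small constant $s>0$, define
$$\hat c_n=c(\cdot,\hat\theta_n)+\sum_{k:\ n^{-1/10}\le t_k\le n^{-1/20}}\beta_kg_k,\qquad\beta_k=s\,A_n\hat\phi_k.$$
Replace $\beta_k$ by zero if $\sup|\beta_k\hat\phi_k|>1/2$. For large $n$ this is a rank-based copula density. Since the supports are disjoint,
$$G_n(\hat c_n)=G_n(\hat\theta_n)+\sum_kn\,\mathbb EM_n\log(1+\beta_k\hat\phi_k).\tag{11}$$

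Work on $\mathcal E_n\cap\{|\hat\theta_n-\theta|\le n^{-1/8}\}$. The complement has probability $O^*(n^{-5/4})$. It changes each summand by $o(1)$, because the logarithm is bounded.

On the support of $g_k$ we have $L=O(\log n)$. Condition 1 therefore gives
$$|\hat\phi_k-\phi_k|\le O^*(|\hat\theta_n-\theta|)\,|\phi_k|\le|\phi_k|.$$
Both $A_n$ and $M_n$ give mass at most $2K_0t_k$ to $\{u_1\le K_0t_k\}$. With $K_2=8K_0^3$, it follows that $M_n\hat\phi_k^2\le K_2$ and $|\beta_k\hat\phi_k|\le sK_2$. So no replacement occurs if $s\le1/(2K_2)$.

By Lemma 1, on our event $A_n\hat\phi_k$ equals $\bar\phi_k+\bar z_k$ and $M_n\hat\phi_k$ equals $\bar z_k$, up to errors with $L^2$ norm
$$O^*(t_k^{-1/2}n^{-3/4}+t_k^{1/2}n^{-1/2})=o(n^{-1/2}).$$
The variables $\sqrt n\,\bar\phi_k$ and $\sqrt n\,\bar z_k$ have $L^4$ norm $O(t_k^{-1/2})$. Restricting to our event thus changes their second moments by $o(1)$.

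Now use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Uniformly in $k$, the $k$th summand in (11) is at least
$$s\|z_k\|^2-K_1K_2s^2+o(1).$$
Any $N$ consecutive summands add up to at least $sw-NK_1K_2s^2+o(1)$. For small $s$ this is at least $sw/2+o(1)$. The number of summands is asymptotic to $\log n/\{20\log(1/\varrho)\}$, and $G_n(\hat\theta_n)=O(1)$ by Theorem 1. This proves (a).

*Proof of (b).* Write $c=c(\cdot,\theta)$ and $\mu=\int c\log c$. We first show that
$$\mathbb E\log c(\tilde U_n)\ge\mu-K(\log n)/n,\qquad n\ge2.\tag{12}$$
In logit coordinates, $\log c$ has bounded gradient and Hessian. Condition on $U_{n+1}=u$, and let $\zeta=\tilde U_{n,j}/u_j$. By Taylor's formula and the symmetry $u_j\leftrightarrow1-u_j$, it suffices to show that
$$\omega(u_j)=|\mathbb E\log\zeta|+\mathbb E\log^2\zeta$$
has integral $O((\log n)/n)$. Here $\zeta=(Z+V_j)/\{(n+1)u_j\}$, with $Z$ binomial$(n,u_j)$.

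Suppose $nu_j\ge1$. Then $|\mathbb E\zeta-1|+\mathbb E(\zeta-1)^2\le K/(nu_j)$. On $\{\zeta\ge1/2\}$ we have
$$|\log\zeta-(\zeta-1)|+\log^2\zeta\le K(\zeta-1)^2.$$
The event $\{\zeta<1/2\}$ requires $Z<(n+1)u_j/2$, which has probability at most $Ke^{-nu_j/K}$. On it, $|\log\zeta|\le\log(2nu_j)+|\log V_j|$. Thus $\omega\le K/(nu_j)$.

If $nu_j<1$, then $|\log\zeta|\le|\log\{(n+1)u_j\}|+|\log V_j|+Z$, so $\omega\le K\{1+\log^2(nu_j)\}$. Integrating the two bounds proves (12).

Next we multiply forecasts of sequential ranks, a device used for testing by Henzi & Law (2024). Let $R_{n+1}\in\{1,\ldots,n+1\}^d$ be the rank vector of $X_{n+1}$ among the first $n+1$ observations. Let $p_n(r)$ be the mass that $q_n$ gives to the grid cell indexed by $r$. Jensen's inequality in $V$ gives
$$\mathbb E\log q_n(\tilde U_n)\le\mathbb E\log\{(n+1)^dp_n(R_{n+1})\}.$$

The vectors $R_2,\ldots,R_\ell$ determine the ranks of the first $\ell$ observations, and conversely. So $\prod_{n<\ell}p_n(R_{n+1})$ is a probability mass function for these ranks. Under independence their mass function is $\prod_{n<\ell}(n+1)^{-d}$.

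By Gibbs' inequality, $\sum_{n<\ell}\mathbb E\log q_n(\tilde U_n)$ is at most the Kullback–Leibler divergence between the laws of the ranks under $c$ and under independence. By the data processing inequality this is at most $\ell\mu$. Together with (12),
$$\sum_{n<\ell}G_n(q_n)/n\le K\log^2\ell.$$
Suppose $G_n(q_n)\ge\kappa\log n$ for all $n\ge n_0$. After setting $q_n\equiv1$ for $n<n_0$, the last display forces $\kappa\le2K$. □

### A.4. Verification of the conditions

Parameters range over compact subsets of the open parameter spaces. The Frank log-density is smooth on the closed square, so Conditions 1 and 3 hold for it.

*Gaussian.* The log-density is quadratic in the normal scores $x_j$. These satisfy $|x_j|\le KL^{1/2}$, and $D_jx_j$ and $D_j^2x_j$ are bounded by Mills' ratio. This gives Condition 1. Condition 3 is inequality (2.10) of Segers et al. (2014).

The remaining families satisfy Conditions 1 and 4, and hence Condition 3.

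*Clayton, $\theta>0$.* With $x_j=-\log u_j$, the functions $D_jx_j$ and $D_j^2x_j$ are bounded. The log-density is affine in $x$ apart from a multiple of $\log(\sum_je^{\theta x_j}-d+1)$. The argument of this logarithm dominates each $e^{\theta x_j}$. So $x$-derivatives are bounded, and each $\theta$-derivative costs at most a factor $KL$. The tail density is proportional to
$$\prod_ju_j^{-1-\theta}\Big(\sum_ju_j^{-\theta}\Big)^{-d-1/\theta}.$$

*Student, with fixed degrees of freedom $\nu$.* The quantiles $x_j$ satisfy $|D_j^kx_j|\le K(1+|x_j|)$ and $\log(1+|x_j|)\le KL$. The $x$-derivatives of order $k\ge1$ of $\log(1+x^\top R^{-1}x/\nu)$ are $O((1+|x|)^{-k})$, also after differentiation in $R$. The marginal terms are treated in the same way. With $v_j=u_j^{-1/\nu}$, the tail density is proportional to
$$(v^\top R^{-1}v)^{-(\nu+d)/2}\prod_jv_j^{\nu+1}.$$

*Bivariate Gumbel, $\theta>1$.* With $x_j=-\log u_j$ and $s=(x_1^\theta+x_2^\theta)^{1/\theta}$,
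$$\log c=x_1+x_2-s+(\theta-1)\log(x_1x_2)+(1-2\theta)\log s+\log(s+\theta-1).$$
The last three terms have bounded derivatives in $(\log x_1,\log x_2)$, and $D_j^k\log x_j$ is bounded for $k=1,2$. The function $D_js=-(1-u_j)(x_j/s)^{\theta-1}$ is bounded, as are its $D$-derivatives. Derivatives in $\theta$ cost powers of $L$. At the corner $(1,1)$, the tail density is
$$(\theta-1)(u_1u_2)^{\theta-1}(u_1^\theta+u_2^\theta)^{1/\theta-2}.$$
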